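# POLYLOGARITHMIC BOUNDS ON VELOCITY BROADCASTS IN EVENT-TRIGGERED OPTIMAL CONSENSUS OF EULER–LAGRANGIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the velocity messages sent by the event-triggered optimal consensus protocol of Wang, Deng, Ma and Du. An agent broadcasts its velocity when the error exceeds a fraction of its last broadcast speed plus a floor $\beta_4e^{-\gamma t}$. The minimum inter-event time is of order $\beta_4$, which bounds the message rate only by $O(1/\beta_4)$. For $n$ undisturbed agents with Lipschitz gradients and velocities of order $e^{-\gamma t}$, the rate is shown to be $O(\ln^n(1/\beta_4))$. The exponent must grow linearly with $n$: for $n\ge8$, on a fixed graph of bounded degree, suitable initial states near the optimum, depending on $\beta_4$, cause $\Omega(\ln^{\lfloor n/8\rfloor}(1/\beta_4))$ broadcasts in unit time. The upper bound also holds for undisturbed linear loops with bounded outputs and decentralized mixed triggers.

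*Keywords:* optimal consensus, Euler–Lagrangian system, event-triggered control, number of events, Zeno behavior

*Classification:* 93C57, 93A14, 34C10, 90C25

## 1. INTRODUCTION

Event-triggered schemes are used in consensus and distributed optimization in order to save messages [2, 3, 4]. For Euler–Lagrangian (EL) agents, Wang, Deng, Ma and Du [1] proposed a protocol with two separately triggered channels. The position error is compared with the disagreement among neighbors, while the velocity error is compared with the agent's own last broadcast speed. Each threshold also contains an exponentially decaying floor, which excludes Zeno behavior.

Thresholds relative to a node's own signal have a well-known defect. When that signal passes through zero while the rest of the system moves, events accumulate [6, 7]. The usual remedies are a timer [7] or a floor [5]. With a floor, communication is certified by a minimum inter-event time, which shrinks with the floor. For bounded states and a floor $\delta$, this certifies only $O(1/\delta)$ messages per unit time. Finer descriptions of inter-event times are available for planar linear systems with one trigger [8], but they do not cover networks, in which each burst of messages drives the other nodes.

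It is therefore natural to ask how many velocity messages the protocol of [1] really sends when its floor is small. A monotone scalar signal causes $O(\ln(1/\delta))$ events, as is familiar from logarithmic quantization [9]. However, bounded derivatives do not suffice for such an estimate, since $t^4\sin(1/t)$ causes at least order $\delta^{-1/4}$ events. The answer depends on whether the network can use its own messages to make a velocity return to zero many times.

The contributions are as follows.

1. With Lipschitz gradients and the velocity decay considered in [1], the message rate is $O(\ln^n(1/\beta_4))$. If the velocity floors decay at any faster exponential rates, the count on $[0,T]$ is still $O(T^{n+1})$, whereas the dwell-time bound is exponential in $T$.
2. The same polylogarithmic estimate holds for the decentralized triggers of Donkers and Heemels [5], for every undisturbed linear loop with bounded outputs.
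3. On an explicit graph, each message of one layer of agents can cause a whole burst in the next layer. This gives the worst-case exponent $\lfloor n/8\rfloor$, so the optimal exponent is of order $n$.

To the best of our knowledge, neither the polylogarithmic bound nor the growth of its exponent has been established before.

Section 2 collects the preliminaries and states the problem. Section 3 presents the results and proves the upper bounds. Section 4 constructs the example behind the lower bound, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm. For $y=\mathrm{col}(y_1,\dots,y_n)$ and an index set $S$, the vector $y_S$ stacks the $y_i$ with $i\in S$. A hat denotes the last broadcast value. The constant $C$ may change from line to line. Relations between derivatives hold almost everywhere.

## 2. PRELIMINARIES AND FORMULATION

### 2.1. Convex analysis and graph theory

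A differentiable $f$ is $\omega$-strongly convex if $(\nabla f(x)-\nabla f(y))^T(x-y)\ge\omega\|x-y\|^2$. The agents $\mathcal V=\{1,\dots,n\}$ form an undirected graph with weights $a_{ij}\ge0$ and Laplacian $L$. We also write $L$ for $L\otimes I_m$, and $L^\dagger$ for its pseudoinverse.

### 2.2. Relative length of a curve

The next lemma combines a block version of Pólya's factorization [10] with a Rolle-type argument in the spirit of Khovanskii and Yakovenko [11].

**Lemma 2.1.** Let $J$ be a compact interval of length at most one, $\nu\ge2$ and $\delta>0$. Suppose that absolutely continuous vector functions $x_1,\dots,x_\nu$ satisfy
$$\|\dot x_j-x_{j+1}\|\le K(\|x_1\|+\delta),\qquad j=1,\dots,\nu,\qquad x_{\nu+1}=0. \tag{1}$$
Then, with $C$ depending only on $\nu$ and $K$,
$$\int_J\frac{\|\dot x_1\|}{\|x_1\|+\delta}\,dt\le C\ln\Big(3+\frac{\max_J\|x_1\|}{\delta}\Big).$$

*Proof.* Append the constant coordinate $\delta$ to $x_1$ and a zero coordinate to the other $x_j$. Now $\|x_1\|\ge\delta$, and it suffices to bound $\int\|\dot x_1\|/\|x_1\|$. We have
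$$\dot x_j=x_{j+1}+A_j(t)x_1,\qquad A_j=\frac{(\dot x_j-x_{j+1})x_1^T}{\|x_1\|^2},\qquad \|A_j\|\le2K.$$
Write this system as $\dot x=A(t)x$.

*Step 1: factorization.* We may work on a subinterval whose length is a small constant depending on $\nu,K$. The fundamental matrix $\Phi$, normalized at its left endpoint, is then close to $I$. Block Gaussian elimination gives $\Phi=\Lambda U$, with $\Lambda$ block lower triangular and $U$ block upper triangular with identity diagonal blocks. Elimination uses boundedly many block operations, so we can arrange that
$$\|\Lambda-I\|\le\tfrac12,\qquad\|\dot\Lambda\|\le C,\qquad\|R_j-I\|\le6^{-\nu},\quad R_j:=\Lambda_{jj}^{-1}\Lambda_{j+1,j+1}.$$
The vector $z=\Lambda^{-1}x$ satisfies a linear equation with matrix
$$\dot UU^{-1}=\Lambda^{-1}A\Lambda-\Lambda^{-1}\dot\Lambda .$$
The left side is strictly block upper triangular. The right side vanishes above the first block superdiagonal, where its blocks are the $R_j$. Hence
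$$\dot z_j=R_jz_{j+1}\quad(j<\nu),\qquad\dot z_\nu=0. \tag{2}$$

*Step 2: directions.* Call a function $w$ *$\alpha$-straight* if $\|w-gu\|\le\alpha g$ for a fixed unit vector $u$ and an integrable scalar $g\ge0$. We claim that if $\dot w$ is $\alpha$-straight, $0<\alpha\le1/2$, then the interval splits into at most $1+\pi/\alpha$ pieces on which $w$ is $2\alpha$-straight.

Since $u^Tw$ is nondecreasing, there is $t_0$ with $(t-t_0)u^Tw(t_0)\ge0$ throughout the interval. Put $G(t)=\int_{t_0}^tg$ and $\zeta=w(t_0)+Gu$. Then $\|\zeta\|\ge|G|$, so $\|w-\zeta\|\le\alpha\|\zeta\|$. The point $\zeta$ moves monotonically along a line, and its direction turns through at most $\pi$. Cut whenever it has turned through $\alpha$, or at a zero of $\zeta$ if there is one. This proves the claim.

If $z_{j+1}$ is $\alpha$-straight with $6^{-\nu}\le\alpha\le1$, then $\dot z_j$ is $3\alpha$-straight by (2). Starting from the constant $z_\nu$, we find that $z_j$ is $6^{-j}$-straight on boundedly many pieces. In particular, $\dot z_1$ is $1/2$-straight on boundedly many pieces.

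*Step 3: length.* On each such piece, $\|\dot z_1\|\le3u^T\dot z_1$ and $3\|z_1\|\ge|u^Tz_1|+\delta$. Thus
$$\int\frac{\|\dot z_1\|}{\|z_1\|}\le9\int\frac{u^T\dot z_1}{|u^Tz_1|+\delta}\le18\ln\Big(1+\frac{\max\|z_1\|}{\delta}\Big).$$
Since $x_1=\Lambda_{11}z_1$, we have $\|\dot x_1\|/\|x_1\|\le C+C\|\dot z_1\|/\|z_1\|$. The lemma follows. $\square$

### 2.3. Problem formulation

Agent $i$ has dynamics $M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i$, with $q_i\in\mathbb R^m$, and a private cost $f_i$. The controller of [1] cancels the EL nonlinearities and gives
$$\dot q_i=\xi_i,\qquad\dot\xi_i=-k\xi_i-(L\hat q)_i-\nabla f_i(q_i)-v_i,\qquad\dot v_i=(L\hat q)_i+(L\hat\xi)_i, \tag{3}$$
with $\sum_iv_i(0)=0$. All agents broadcast at $t=0$. The next position or velocity event of agent $i$ is the infimum of the later times at which, respectively,
$$\|q_i-\hat q_i\|>\sigma_p\|(L\hat q)_i\|+\beta_2e^{-\gamma t},\qquad\|\xi_i-\hat\xi_i\|>\sigma\|\hat\xi_i\|+\delta_i(t). \tag{4}$$
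All parameters are positive, $\sigma<1$, and $\delta_i(t)=b_ie^{-\gamma_it}$. The rule of [1] is the case $\sigma_p=\alpha\beta_1$, $\sigma=\alpha\beta_3$, $b_i=\beta_4$, $\gamma_i=\gamma$.

**Assumption 2.2.** (a) Each $\nabla f_i$ is $\theta$-Lipschitz. (b) The graph is connected and each $f_i$ is $\omega$-strongly convex, $\omega>0$.

Under (a), the right side of (3) grows at most linearly in the running supremum of the state. Every event requires an error at least as large as its floor. Hence solutions are global and have finitely many events on bounded intervals. Simultaneous position events may be processed together or in any order.

Under (b), let $p^*$ minimize $\sum_if_i$. The *optimal equilibrium* is $q_i=p^*$, $\xi_i=0$, $v_i=-\nabla f_i(p^*)$. Let $\chi$ denote the deviation of $(q,\xi,v)$ from it. The following is a version of [1, Theorem 3.1]; see also [4]. It is included because uniformity in the velocity floors is needed.

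**Lemma 2.3.** Let Assumption 2.2 hold and $k>1/2$. There are $\sigma_0,\gamma_0,C>0$, independent of the floors, such that
$$\|\chi(t)\|\le C(1+\beta_2+\|\chi(0)\|)e^{-\gamma t}$$
whenever $\sigma_p,\sigma\le\sigma_0$, $\gamma\le\gamma_0$ and $\delta_i(t)\le e^{-\gamma t}$ for all $i,t$.

*Proof.* Put $F(q)=\sum_if_i(q_i)$, $q^*=1_n\otimes p^*$, $x=q-q^*$ and $w=v+\nabla F(q^*)-Lx$. Note that $\sum_iw_i=0$. Let $D=F(q)-F(q^*)-\nabla F(q^*)^Tx$, and fix $1/k<c<2$. The function
$$V=\tfrac c2\|\xi\|^2+x^T\xi+\tfrac k2\|x\|^2+cD+cx^TLx+cw^Tx+\tfrac12w^TL^\dagger w$$
is comparable to $\|\chi\|^2$. Without sampling errors,
$$\dot V\le-(ck-1)\|\xi\|^2-(2-c)x^TLx-\omega\|x\|^2,$$
and $\frac{d}{dt}w^T\xi\le-\frac12\|w\|^2+C(\|x\|^2+\|\xi\|^2)$. Thus, for small $\epsilon>0$, the function $V_1=V+\epsilon w^T\xi$ satisfies along (3)
$$\dot V_1\le-c_1V_1+C(\|q-\hat q\|+\|\xi-\hat\xi\|)^2,\qquad c_1>0.$$
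For small $\sigma_0$, (4) bounds the sum of the errors by $C\sigma_0\|\chi\|+C(1+\beta_2)e^{-\gamma t}$. Absorb the first term, take $\gamma_0=c_1/8$, and integrate. $\square$

Let $N_p(I)$ and $N_v(I)$ be the total numbers of position and velocity broadcasts in an interval $I$. The problem is to determine how $N_v$ depends on the floors. Dwell times cannot give anything better than $O(1/\beta_4)$, because an agent that starts at rest with unit acceleration broadcasts again after time $O(\beta_4)$.

## 3. MAIN RESULT

**Theorem 3.1.** Consider (3)–(4) under Assumption 2.2(a). There is a constant $C$, depending only on $n,k,\theta,\|L\|,\sigma,\gamma$ and $\max_i\gamma_i$, with the following properties.

(i) For every solution and every $I=[t_0,t_0+1]$,
$$N_v(I)\le C\,(1+N_p(I))\prod_{i=1}^n\ln\Big(3+\frac{\max_I\|\xi\|}{\delta_i(t_0)}\Big).$$

(ii) If $\|\xi(t)\|\le Me^{-\gamma t}$ for all $t\ge0$, and all $\gamma_i\ge\gamma$, then
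$$N_v([0,T])\le C(1+T)\Big(1+\frac M{\beta_2}\Big)\prod_{i=1}^n\Big[\ln\Big(3+\frac M{b_i}\Big)+(\gamma_i-\gamma)T\Big].$$

For the parameters of Lemma 2.3, the constant $M$ is independent of $b_i\le1$ and $\gamma_i\ge\gamma$. The rule of [1] then sends $O((1+T)\ln^n(1/\beta_4))$ velocity messages as $\beta_4\to0$.

The next theorem treats the triggering rule of [5].

**Theorem 3.2.** Consider $\dot x=Ax+B\hat y$, $y=Hx=\mathrm{col}(y_1,\dots,y_n)$, with constant matrices and $\hat y(0)=y(0)$. Let node $i$ reset $\hat y_i$ to $y_i$ whenever
$$\|y_i-\hat y_i\|^2=\sigma_i\|y_i\|^2+\delta_i^2,$$
where $\sigma_i,\delta_i>0$ are constants. The number of events in any unit interval $I$ is at most
$$C\prod_{i=1}^n\ln\Big(3+\frac{\max_I\|y\|}{\delta_i}\Big),$$
where $C$ is independent of the solution and of the $\delta_i$.

The exponent in Theorem 3.1 has the right order.

**Theorem 3.3.** For each $n\ge8$ and $a>0$, there is a connected graph on $n$ agents, with edge weights in $\{a,3a\}$ and at most 15 neighbors per agent, for which the following holds. Fix any dimension $m$, any costs satisfying Assumption 2.2, and any positive $k,\sigma_p,\beta_2,\gamma$ and $\sigma<1$. Let $\delta_i(t)=\beta_4e^{-\gamma t}$. Then there is $c>0$ such that, for every sufficiently small $\beta_4$, some initial state gives
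$$N_v([0,1])\ge c\,\ln^{\lfloor n/8\rfloor}(1/\beta_4).$$
These initial states tend to the optimal equilibrium as $\beta_4\to0$.

Theorem 3.3 is proved in Section 4. The upper bounds rest on one observation: in any group of nodes, the node with the largest threshold broadcasts rarely, so nodes can be removed one at a time.

**Lemma 3.4.** Let $y=\mathrm{col}(y_1,\dots,y_n)$ be absolutely continuous on a compact interval $I$ of length at most one, with $\|y\|\le M$. Give each node finitely many event times and a constant $\delta_i>0$. Put $\delta_S=\max_{i\in S}\delta_i$. Suppose that, for some $K\ge1$ and $\nu\ge2$:

(a) consecutive events $t<t'$ of node $i$ satisfy $K\|y_i(t')-y_i(t)\|\ge\|y_i(t)\|+\delta_i$;

(b) if $S\ne\emptyset$ and no node outside $S$ has an event in the interior of an interval $J\subset I$, then (1) holds on $J$ with $x_1=y_S$, $\delta=\delta_S$ and suitable $x_2,\dots,x_\nu$.

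Then there are at most $C(n,\nu,K)\prod_i\ell_i$ events, where $\ell_i=\ln(3+M/\delta_i)$.

*Proof.* Call $J$ an *$S$-interval* if only nodes of $S$ have events in its interior. Let $Q(S)$ be the largest number of pieces into which the event times cut an $S$-interval. Then $Q(\emptyset)=1$.

Let $S\neq\emptyset$ and $\epsilon=1/(5nK)$. By Lemma 2.1, an $S$-interval splits into at most $C\min_{i\in S}\ell_i$ intervals $J'$ with
$$\int_{J'}\frac{\|\dot y_S\|}{\|y_S\|+\delta_S}\,dt\le\epsilon .$$
Let $R$ be the value of $\|y_S\|+\delta_S$ at the left endpoint of $J'$. This quantity stays below $e^\epsilon R\le2R$, so the curve $y_S$ has length at most $2\epsilon R$ on $J'$.

At that endpoint, some $i\in S$ has $\|y_i\|+\delta_i\ge R/n$. If this node had two events in $J'$, then (a) would give
$$2K\epsilon R\ge R/n-2\epsilon R,$$
which is false. Hence $J'$ is a union of at most two $(S\setminus\{i\})$-intervals, and
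$$Q(S)\le2C\min_{i\in S}\ell_i\cdot\max_{i\in S}Q(S\setminus\{i\}).$$
Induction gives $Q(S)\le(2C)^{|S|}\prod_{i\in S}\ell_i$. There are at most $n(Q(\mathcal V)+1)$ events in all. $\square$

*Proof of Theorem 3.1.* Cut $I$ at the position events. On each piece $\hat q$ is constant, and we apply Lemma 3.4 with $y=\xi$ and $\delta_i=\delta_i(t_0)$. At a velocity event, the second inequality of (4) holds with equality. Since $\delta_i(t)\ge e^{-\gamma_i}\delta_i$ on $I$, this gives (a).

For (b), define on an $S$-interval
$$x_1=\xi_S,\qquad x_2=\dot\xi_S+k\xi_S,\qquad x_3=\mathrm{col}\Big(-(L\hat q)_i+\sum_{j\notin S}a_{ij}\hat\xi_j\Big)_{i\in S}.$$
In its interior, $x_3$ is constant and $x_2$ is Lipschitz by (3). Moreover,
$$\dot x_1-x_2=-k\xi_S,\qquad\dot x_2-x_3=-\frac d{dt}\mathrm{col}(\nabla f_i(q_i))_{i\in S}-L_{SS}\hat\xi_S,$$
where $L_{SS}$ is the principal submatrix indexed by $S$. The gradient term has norm at most $\theta\|\xi_S\|$, and (4) gives $\|\hat\xi_i\|\le(\|\xi_i\|+\delta_i)/(1-\sigma)$. Thus (1) holds with $\nu=3$, which proves (i).

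Under the hypothesis of (ii), each agent travels at most $Me^{-\gamma t_0}$ during $I$. Between two position events in $I$ it travels at least $\beta_2e^{-\gamma(t_0+1)}$. Hence $N_p(I)\le n(1+e^\gamma M/\beta_2)$. Insert this in (i) and sum over $t_0=0,1,\dots,\lfloor T\rfloor$. $\square$

*Proof of Theorem 3.2.* For consecutive events $t<t'$, the increment $\|y_i(t')-y_i(t)\|$ is at least $\delta_i$ and at least $\sqrt{\sigma_i}\|y_i(t')\|$. The triangle inequality gives (a).

On an $S$-interval, the other nodes contribute a constant input. Append it to the state, to obtain
$$\dot{\tilde x}=\tilde A\tilde x+\tilde B\hat y_S,\qquad y_S=\tilde H\tilde x,$$
in dimension $\nu=2\dim x$. Let $s^\nu+\pi_1s^{\nu-1}+\dots+\pi_\nu$ be the characteristic polynomial of $\tilde A$. Set $P_0=I$ and $P_j=P_{j-1}\tilde A+\pi_jI$, so that $P_\nu=0$ by the Cayley–Hamilton theorem. The functions $x_j=\tilde HP_{j-1}\tilde x$ satisfy
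$$\dot x_j-x_{j+1}=-\pi_jy_S+\tilde HP_{j-1}\tilde B\hat y_S.$$
Since $\|\hat y_i\|\le(1+\sqrt{\sigma_i})\|y_i\|+\delta_i$, condition (b) holds, and Lemma 3.4 applies. $\square$

**Remark 3.5.** The Zeno analysis of [1] treats the two floors alike, but they have very different prices. Take identical costs and identical initial states away from equilibrium, and let the agents broadcast together. Then $L\hat q=0$ and the motion does not depend on $\beta_2$. Hence $N_p([0,1])\ge c/\beta_2$, and the position channel admits no polylogarithmic bound. Unlike the timer-based design of [7], Theorems 3.1 and 3.2 need no change to the triggering rules.

## 4. EXAMPLE

This section proves Theorem 3.3. Four nearly identical signals broadcast at nearly equally spaced instants. Combine their held values with the coefficients
$$(c_0,c_1,c_2,c_3)=(1,-3,3,-1)$$
and integrate twice. Each group of broadcasts then produces a small bump, which rises from almost zero and returns to almost zero. A relative trigger needs logarithmically many messages to follow each bump, and the construction can be repeated.

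### 4.1. The network

Let $d=\lfloor n/8\rfloor$. Label $8d$ agents by $(j,r,\varsigma)$, with layer $1\le j\le d$, copy $r\in\{0,1,2,3\}$ and sign $\varsigma=\pm1$. Give the remaining agents distinct labels in layer $d+1$.

Join any two agents of the same layer with weight $a$. Join $(j,r,\varsigma)$ with weight $a|c_r|$ to every agent of the form $(j+1,r',(-1)^r\varsigma)$. This graph is connected, and each agent has at most $7+4+4$ neighbors.

### 4.2. Two lemmas on sampled signals

A signal $Y$ on $[0,1]$ is *sampled with floor $\delta(s)$* by the velocity rule in (4), starting from $\hat Y(0)=Y(0)$. The initial sample is not counted as an event here.

Positive scalar signals denoted by $X$ are always sampled with floor zero. Write $s_1<\dots<s_N$ for their event times, $s_0=0$ and $h_l=X(s_l)$. The numbers $(1\pm\sigma)h_l$, $0\le l\le N$, are the *levels* of $X$. Throughout,
$$0<\mu\le\min\{\sigma,\,1-\sigma,\,1/100\}.$$

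**Definition 4.1.** A function $X\in C^1[0,1]$ is *$\mu$-transversal* if $\mu\le X\le1/\mu$, $|X'|\le1/\mu$, and every $s$ for which $X(s)$ is within $\mu$ of a level satisfies $s<1$ and $|X'(s)|\ge\mu$. It is *$\mu$-regular* if, in addition, each interval $[s_l-\mu,s_l+\mu]$, $l\ge1$, lies in $(0,1)$, and $X$ is there a polynomial of degree at most two with $|X''|\le1/\mu$.

For such a signal $|h_l-h_{l-1}|\ge\mu^2$. Hence $s_l-s_{l-1}\ge\mu^3$ and $N\le\mu^{-3}$.

**Lemma 4.2.** Let $X$ be $\mu$-transversal, $\mathbf u$ a unit vector and $0<\kappa\le\mu^{12}$. Let $Y$ be continuous with $\|Y-X\mathbf u\|\le\kappa$, and sample it with a continuous floor $0\le\delta\le\kappa$. Then $Y$ has exactly $N$ events $\tilde s_l$, and
$$|\tilde s_l-s_l|\le\kappa\mu^{-12},\qquad\int_0^1\|\hat Y-\hat X\mathbf u\|\,ds\le\kappa\mu^{-12}.$$
In the scalar case with $\mathbf u=1$, $Y(0)=X(0)$ and $\delta=0$, the two sequences of held values coincide.

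*Proof.* Put $\tilde h_l=\mathbf u^TY(\tilde s_l)$ and $E=\kappa\mu^{-6}$. We show by induction that
$$|\tilde h_l/h_l-1|\le4(l+1)\kappa/\mu,$$
and that $s_l,\tilde s_l$ lie in an interval $J_l$ of length at most $2E/\mu$ on which $|X-h_l|\le E$. For $l=0$, take $J_0=\{0\}$.

The induction hypothesis gives $|\tilde h_l-h_l|\le8\kappa\mu^{-5}$. The component of $Y$ orthogonal to $\mathbf u$ has norm at most $\kappa$. Therefore the trigger function
$$G(s)=\|Y(s)-Y(\tilde s_l)\|-\sigma\|Y(\tilde s_l)\|-\delta(s)$$
differs by at most $4\kappa$ from $|\mathbf u^TY(s)-\tilde h_l|-\sigma\tilde h_l$. It thus differs by less than $E$ from $G_0(s)=|X(s)-h_l|-\sigma h_l$.

On $J_l$ we have $G_0<-E$. If this persists up to $s=1$, neither signal has another event. Otherwise, at the first later time with $G_0=-E$, the signal $X$ is within $\mu$ of a level and moves towards it. By transversality, it continues at speed at least $\mu$ until $G_0=E$, which occurs before $s=1$.

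Let $J_{l+1}$ be this passage. Both signals have their next event in it, in the same direction. From $G(\tilde s_{l+1})=0$ we obtain
$$|\tilde h_{l+1}-(h_{l+1}/h_l)\tilde h_l|\le4\kappa,$$
which closes the induction. In the stated scalar case, the left side is zero.

Finally, $\|\hat Y-\hat X\mathbf u\|$ is at most $E$ outside the $J_l$ and at most $2/\mu$ inside them. Its integral is at most $E+4E\mu^{-5}\le\kappa\mu^{-12}$. $\square$

**Lemma 4.3.** There is an absolute constant $\Gamma$ with the following property. Let $X$ be $\mu$-regular with $N\ge1$ events, and put
$$\eta=\mu^\Gamma,\qquad X^{(r)}(s)=X(s)-r\eta s,\quad r=0,1,2,3.$$
Then each $X^{(r)}$ is $\mu/2$-transversal and has $N$ events. Moreover, there is a piecewise quadratic, $\eta^{18}$-regular signal $X^+$ with at least $N\ln(1/\mu)$ events such that
$$(X^+)''=\sum_{r=0}^3c_r\hat X^{(r)}. \tag{5}$$

*Proof.* Write $O^*(z)$ for a quantity bounded in modulus by $\mu^{-C}z$, where $C$ is absolute and independent of $\Gamma$. All inequalities below hold once $\Gamma$ is sufficiently large.

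*Step 1: the copies.* Let $0\le\rho\le3\eta$. By Lemma 4.2, the signal $X(s)-\rho s$ has the held values $h_l$ and event times $s_l(\rho)=s_l+O^*(\eta)$. Its levels are those of $X$, so it is $\mu/2$-transversal.

The event times solve $X(s)-\rho s=h_l$. On $|s-s_l|\le\mu^2$, the function $X$ is a polynomial with $|X'|\ge\mu$. Hence $s_l(\rho)$ is smooth, with
$$s_l'(\rho)=\frac{s_l(\rho)}{X'(s_l(\rho))-\rho}.$$
Its first three derivatives are $O^*(1)$. Also, $s_l'(0)$ has modulus at least $\mu^2$ and has the sign of $\Delta_l=h_l-h_{l-1}$.

*Step 2: the bumps.* Let $Z$ be the double integral from $0$ of the right side of (5). Since $\sum_rc_r=0$,
$$Z=\sum_{l=1}^NZ_l,\qquad Z_l(s)=\frac{\Delta_l}2\sum_rc_r\,(s-s_l(r\eta))_+^2 .$$
The quadratic B-spline $\mathcal B(x)=\frac12\sum_rc_r(x-r)_+^2$ is nonnegative, is supported on $[0,3]$, and satisfies $\mathcal B(3/2)=3/4$. Put $w_l=\eta|s_l'(0)|$ and $\underline s_l=\min\{s_l,\,s_l+3\eta s_l'(0)\}$. We claim that, uniformly on $[0,1]$,
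$$Z_l(s)=|\Delta_l|\,w_l^2\,\mathcal B\Big(\frac{s-\underline s_l}{w_l}\Big)+O^*(\eta^3). \tag{6}$$

Replacing $s_l(r\eta)$ in $Z_l$ by $s_l+r\eta s_l'(0)$ gives exactly the main term. For $s_l'(0)<0$ this uses $c_{3-r}=-c_r$ and $\Delta_l<0$. On the interval $|s-s_l|\le3\eta\max_\rho|s_l'(\rho)|$, the replacement changes each square by $O^*(\eta)O^*(\eta^2)$. To the left of this interval, both expressions vanish. To the right, the main term vanishes, and $Z_l(s)$ is a third difference with step $\eta$ of $\rho\mapsto\Delta_l(s-s_l(\rho))^2/2$. It is therefore $O^*(\eta^3)$. This proves (6).

The $N$ bumps have disjoint supports in $(0,1)$, and the errors sum to $O^*(\eta^3)$. Define $W(s)=\eta^{5/2}s+Z(s)$. Then $|W|,|W'|,|W''|\le9/\mu$. Up to $s_*=\min_rs_1(r\eta)\ge\mu/2$, the function $W$ is linear with slope $\eta^{5/2}$. On $[s_*,1]$, (6) gives $W\ge\eta^3$.

*Step 3: regularity.* We take $X^+=\epsilon+W$ for a suitable $\epsilon\in[\eta^4,2\eta^4]$. Divide $[0,1]$ into at most $8N+2\le\eta^{-1}$ pieces, the first being $[0,s_*]$, on each of which $W$ is a monotone polynomial of degree at most two. Let $\Sigma$ be the set of their right endpoints.

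For every such $\epsilon$, the signal $X^+$ has at most $9\mu^{-2}\eta^{-4}<\eta^{-5}-1$ events. Its levels are thus of the form $\epsilon\Pi$, where $\Pi=(1+\sigma)^i(1-\sigma)^j$ with integers $i,j\ge0$, $i+j\le\eta^{-5}$. There are at most $\eta^{-11}$ such products. We require, for all of them,
$$|\epsilon\Pi-X^+(s)|=|\epsilon(\Pi-1)-W(s)|\ge\eta^{17},\qquad s\in\Sigma. \tag{7}$$
For $\Pi\le2$, this follows from $W(s)\ge\eta^3$. For $\Pi>2$, each pair $(\Pi,s)$ excludes an interval of values of $\epsilon$ of length at most $2\eta^{17}$. The total excluded length is at most $2\eta^5<\eta^4$, so (7) can be achieved.

Suppose now that $X^+(s)$ is within $\eta^{18}$ of a level. It then differs by at least $\eta^{17}/2$ from every value on $\Sigma$, so $s$ is more than $\eta^{18}$ away from $\Sigma$. On the first piece, the slope is $\eta^{5/2}$. On any other piece, $|W'|$ is affine and therefore does not increase towards one of the endpoints. This gives $|W'(s)|\ge\eta^{17}/2$. Finally, the first event occurs no earlier than $\mu^2\eta^4/9>\eta^{18}$. Hence $X^+$ is $\eta^{18}$-regular.

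*Step 4: the count.* By (6), $|\Delta_l|\ge\mu^2$ and $w_l\ge\mu^2\eta$,
$$X^+(\underline s_l)\le2\eta^{5/2},\qquad X^+(\underline s_l+3w_l/2)\ge\mu^7\eta^2 .$$
The sampling rule gives $X^+/2\le\hat X^+\le X^+/\mu$. So, on the rising half of each bump, $\hat X^+$ grows by a factor of at least $\mu^8\eta^{-1/2}/4\ge1/\mu$. One event multiplies it by less than $2$. Each of the $N$ bumps therefore contains at least $\ln(1/\mu)$ events. $\square$

### 4.3. Proof of Theorem 3.3

*Model signals.* For a large integer $N_1$, put
$$\epsilon=(1+\sigma)^{-N_1}(1+\sigma/2)^{-1},\qquad X_1(s)=\epsilon+(1-\epsilon)s,\qquad\mu_1=\epsilon^2.$$
The signal $X_1$ has $N_1\ge\frac12\ln(1/\mu_1)$ events, and its levels are at least $\sigma/3$ away from $X_1(1)$. It is $\mu_1$-regular for large $N_1$.

Repeated use of Lemma 4.3 gives $\mu_j$-regular signals $X_j$ and copies $X_j^{(r)}$, $1\le j\le d$, where $X_{j+1}=X_j^+$ and $\mu_{j+1}=\mu_j^{18\Gamma}$. Each $X_d^{(r)}$ has at least $\frac12\ln^d(1/\mu_1)$ events. Set
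$$\mu=\mu_d/2,\qquad\tau=\mu^{13d+12}.$$
All the copies are $\mu$-transversal, and $\tau^{2d+2}\ge\mu_1^D$ for a constant $D$ depending only on $d$.

Given a small $\beta_4$, take the largest $N_1$ with $\mu_1^D\ge\beta_4$. Then
$$\beta_4\le\tau^{2d+2},\qquad\ln(1/\mu_1)\ge D^{-1}\ln(1/\beta_4)-2. \tag{8}$$
Below, $\beta_4$ is sufficiently small and $C$ does not depend on it.

*Initial state.* Fix a unit vector $\mathbf u\in\mathbb R^m$. For $i=(j,r,\varsigma)$, rescale the velocity by
$$\xi_i(\tau s)=\varsigma\,(a\tau^2)^j\,Y_i(s),\qquad0\le s\le1 .$$
For $j\le d$, give $Y_i$ the same value and derivative at $s=0$ as $X_j^{(r)}\mathbf u$. For $j=d+1$, let both be zero. These data are realized by
$$q_i(0)=p^*,\qquad v_i(0)=-\dot\xi_i(0)-k\xi_i(0)-\nabla f_i(p^*).$$
Agents of opposite sign cancel and $\sum_i\nabla f_i(p^*)=0$, so $\sum_iv_i(0)=0$. Moreover, $\|\chi(0)\|\le C\tau/\mu\to0$.

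*Rescaled dynamics.* Until the first position event after $t=0$, we have $L\hat q=0$. Differentiating (3) gives
$$\ddot\xi_i=-k\dot\xi_i-\frac d{dt}\nabla f_i(q_i)-(L\hat\xi)_i .$$
In the rescaled variables this becomes
$$Y_{(j,r,\varsigma)}''=\sum_{r'=0}^3c_{r'}\hat Y_{(j-1,\,r',\,(-1)^{r'}\varsigma)}+\mathcal R_{(j,r,\varsigma)}, \tag{9}$$
where the sum is absent for $j=1$. In the remainder $\mathcal R_i$, the damping term carries a factor $\tau$. The gradient, diagonal and same-layer terms carry a factor $\tau^2$, and the terms from the next layer carry a factor $\tau^4$. Since held values are past values,
$$\|\mathcal R_i(s)\|\le C\tau\max_{i'}\sup_{[0,s]}\big(\|Y_{i'}\|+\|Y_{i'}'\|\big).$$

Gronwall's inequality applied to (9) yields $\|Y_i\|+\|Y_i'\|\le C/\mu$. Hence $\|\xi_i\|\le1$ and $\|q_i-\hat q_i\|\le\tau<\beta_2e^{-\gamma}$. So no position event occurs in $(0,\tau]$, and (9) holds on all of $[0,1]$, with $\|\mathcal R_i\|\le\tau\mu^{-2}$.

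*Comparison with the model.* For $j\le d$, the signal $Y_i$ is sampled with a floor at most $\beta_4(a\tau^2)^{-d}\le\tau$, by (8). We claim that
$$\|Y_{(j,r,\varsigma)}-X_j^{(r)}\mathbf u\|\le\kappa_j:=\tau\mu^{-13j},\qquad j=1,\dots,d.$$
Note that $\tau\le\kappa_j\le\mu^{12}$. For $j=1$, the claim follows by integrating (9) twice. Suppose that it holds for some $j<d$. Subtract (5) from (9), integrate twice and apply Lemma 4.2. The error in layer $j+1$ is then at most
$$8\kappa_j\mu^{-12}+\tau\mu^{-2}\le\kappa_{j+1}.$$

A last application of Lemma 4.2 shows that each agent of layer $d$ has exactly as many velocity events in $(0,\tau]$ as its model signal. This number is at least $\frac12\ln^d(1/\mu_1)$, and (8) completes the proof. $\square$

**Remark 4.4.** Nested accumulations of switching times are known for specially designed piecewise-constant-derivative systems [12]. Here the nested bursts arise inside a given protocol, with symmetric positive weights and for every admissible choice of costs. They occur also for the parameters of Lemma 2.3, for which the closed loop converges exponentially.

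## 5. CONCLUSIONS

The velocity channel of [1] is exponentially cheaper than its minimum inter-event time suggests, yet its bursts can multiply across the network. For the graph of Section 4 and the parameters of Lemma 2.3, Theorems 3.1 and 3.3 give, for small $\beta_4$,
$$c\,\ln^{\lfloor n/8\rfloor}\frac1{\beta_4}\ \le\ \sup_{\|\chi(0)\|\le1}N_v([0,1])\ \le\ C\,\ln^{n}\frac1{\beta_4}.$$
The upper bound holds on every connected graph. These estimates are asymptotic for fixed $n$, and their constants deteriorate rapidly as $n$ grows. The exact exponent for a given graph, and the count for typical initial states, remain open.

## REFERENCES

[1] X.-F. Wang, Z. Deng, S. Ma, and X. Du: Event-triggered design for multi-agent optimal consensus of Euler–Lagrangian systems. Kybernetika 53 (2017), 179–194.

[2] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson: Event-based broadcasting for multi-agent average consensus. Automatica 49 (2013), 245–252.

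[3] S. S. Kia, J. Cortés, and S. Martínez: Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. Automatica 55 (2015), 254–264.

[4] X. Yi, L. Yao, T. Yang, J. George, and K. H. Johansson: Distributed optimization for second-order multi-agent systems with dynamic event-triggered communication. arXiv:1803.06380.

[5] M. C. F. Donkers and W. P. M. H. Heemels: Output-based event-triggered control with guaranteed $\mathcal L_\infty$-gain and improved and decentralized event-triggering. IEEE Trans. Automat. Control 57 (2012), 1362–1376.

[6] D. P. Borgers and W. P. M. H. Heemels: Event-separation properties of event-triggered control systems. IEEE Trans. Automat. Control 59 (2014), 2644–2656.

[7] P. Tallapragada and N. Chopra: Decentralized event-triggering for control of nonlinear systems. arXiv:1302.4019.

[8] A. Rajan and P. Tallapragada: Asymptotic behavior of inter-event times in planar systems under event-triggered control. arXiv:2201.02090.

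[9] N. Elia and S. K. Mitter: Stabilization of linear systems with limited information. IEEE Trans. Automat. Control 46 (2001), 1384–1400.

[10] G. Pólya: On the mean-value theorem corresponding to a given linear homogeneous differential equation. Trans. Amer. Math. Soc. 24 (1922), 312–324.

[11] A. Khovanskii and S. Yakovenko: Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$. J. Dynam. Control Systems 2 (1996), 103–123.

[12] E. Asarin and O. Maler: Achilles and the Tortoise climbing up the arithmetical hierarchy. J. Comput. System Sci. 57 (1998), 389–398.
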